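\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Kset}{\mathbb{K}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\mfa}{\mathfrak{a}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Note}
\numberwithin{equation}{section}

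\begin{document}

\begin{center}
\textbf{\Large Structured Minor Ideals and Decentralized Stabilization\\[2pt]
for Linear Systems over Commutative Rings}\\[8pt]
\textsl{Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
In 2000, Mori proved that a causal plant over a commutative ring is stabilizable if and only if its full-size minor ideal is projective. We extend this criterion to controllers with a prescribed zero pattern. As in his work, causality is defined by a prime ideal containing all zerodivisors. The extended criterion requires the minor ideal to be projective and to be generated by the minors that the pattern matches. It is always necessary. It is sufficient over every ring for a class of plants and patterns that includes the unconstrained and the quadratically invariant cases. Over BCS rings it is sufficient for all causal plants and all patterns. Conversely, for each non-nested pattern, such as a decentralized pattern with two or more channels, no other ring has this property. For structurally stable $k$-D systems and a non-rectangular pattern, the criterion characterizes stabilizability exactly when $k=1$ (real coefficients) or $k\le2$ (complex coefficients). For real $k$-D systems with $k\ge9$, we prove that two-channel decentralized stabilizability is undecidable.

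\section*{Keywords}
Systems over rings, Decentralized stabilization, Fixed modes, BCS rings, Multidimensional systems

\section{Introduction}
The subject of this paper is feedback stabilization over a commutative ring of stable causal transfer functions, when each actuator may use only some of the measurements. We do not assume coprime factorizations.

For unconstrained controllers the problem is well understood. Anantharam \cite{Ana} found a stabilizable plant without a coprime factorization. Sule \cite{Sule} and Mori and Abe \cite{MA} gave criteria that do not need one. Mori \cite{Mori} then showed that a single ideal decides the question: a causal plant is stabilizable if and only if its full-size minor ideal is projective. Later, Quadrat \cite{Qua} treated arbitrary plants over integral domains by means of lattices.

For constrained controllers the theory has stayed close to rational functions of one variable. Wang and Davison \cite{WD} proved that unstable fixed modes are the only obstruction to the decentralized stabilization of a finite-dimensional system. Fractional versions over principal ideal domains are due to \"Ozg\"uler \cite{Ozg} and to G\"unde\c{s} and Desoer \cite{GD}. Alavian and Rotkowitz \cite{AR} treated finite-dimensional systems with arbitrary zero patterns. For rational plants and the quadratically invariant patterns of \cite{RL}, a stabilizability test was given by Sab\u{a}u and Martins \cite{SM}. Lessard and Lall \cite{LL} studied quadratic invariance over commutative rings in order to describe the achievable closed-loop maps. We know of no earlier determination of the rings over which a fixed mode theorem holds.

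We have two objectives. The first is to extend Mori's theorem to a controller with a zero pattern $S$, and to find how far the extension reaches. We keep his setting, so plants are causal with respect to a prime ideal containing all zerodivisors. Inside the minor ideal $\mft(P)$ of a plant we define a structured minor ideal $\mft_S(P)$. Our criterion is that $\mft(P)$ be projective and equal to $\mft_S(P)$. We prove the following.
\begin{itemize}
\item The criterion is always necessary. It is sufficient over every ring if $S$ forbids no link inside a strongly connected part of the feedback system. Mori's theorem is the case in which no link is forbidden at all (Theorem~\ref{T:main}).
\item It is sufficient for all patterns over the BCS rings known from pole assignment (Theorem~\ref{T:main}). These include all one-dimensional Noetherian domains and all elementary divisor domains.
\item For any one non-nested pattern, it is sufficient for all causal plants \emph{only} over BCS rings. The rectangular patterns are the only ones for which it is sufficient for all causal plants over all rings (Theorem~\ref{T:sharp}).
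\end{itemize}

The second objective concerns multidimensional systems with structural stability. For these we determine exactly when the criterion is valid (Theorem~\ref{T:nD}). It fails already for a real $2$-D plant with two inputs and two outputs. With real coefficients and nine or more variables no computable criterion can replace it, because two-channel decentralized stabilizability is then undecidable (Theorem~\ref{T:undec}).

Section~\ref{S:pre} fixes the notation and Section~\ref{S:prev} reviews earlier results. Section~\ref{S:ideal} introduces the structured minor ideal. Sections~\ref{S:main} and~\ref{S:nD} carry out the two objectives.

\section{Preliminaries}\label{S:pre}
\subsection{Notations}
\paragraph{Commutative Rings}
Throughout, $\A$ is a commutative ring with $1\ne0$, whose elements are the stable causal transfer functions, and $\F$ is its total ring of fractions. As in \cite{Mori}, every ring comes with a prime ideal $\Z$ that contains all zerodivisors. A matrix over $\F$ is \emph{causal} if its entries lie in the local ring $\A_\Z\subset\F$.

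\paragraph{Matrices}
We write $[r]=\{1,\dots,r\}$, and $E$ or $E_r$ for an identity matrix. The submatrix of $X$ with rows $J$ and columns $I$ is $X[J,I]$. The empty minor, equal to $1$, counts as a minor of every matrix. A matrix over $\A$ has \emph{unit content} if its entries generate $\A$.

Over a unique factorization domain, a matrix whose $2\times2$ minors vanish is a product $vu$ of a column and a row. Indeed, all its columns are multiples of one column whose entries have no common factor.

\paragraph{Modules}
A submodule $\mfa\subset\F$ is \emph{invertible} if $\mfa\mfa^{-1}=\A$ for some submodule $\mfa^{-1}\subset\F$. If $1\in\mfa$, then $\mfa$ is invertible if and only if it is projective, and in that case it has rank one \cite[II, \S5.6]{Bou}.

A \emph{line} is a direct summand of rank one of some $\A^r$. It need not be free. The coordinates of the elements of a line generate $\A$. If $L$ is projective of rank one and $\lambda:L\to\A$ is linear, then localization shows that
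\begin{equation}\label{E:rankone}
\lambda(v)v'=\lambda(v')v\qquad(v,v'\in L).
\end{equation}

\subsection{Feedback Stabilization Problem}
A plant with $m$ inputs and $n$ outputs is a matrix $P\in\F^{n\times m}$. For $C\in\F^{m\times n}$ put
\[
Q(P,C)=\mat{E_n&P\\-C&E_m},\qquad
\delta(P,C)=\det Q(P,C)=\det(E_n+PC)=\det(E_m+CP).
\]
The controller $C$ \emph{stabilizes} $P$ if $\delta(P,C)$ is a unit of $\F$ and the closed-loop matrix $H(P,C)=Q(P,C)^{-1}$ has its entries in $\A$.

\begin{definition}
A \emph{pattern} is a set $S\subset[m]\times[n]$. A controller \emph{has pattern} $S$ if $C_{ij}=0$ for $(i,j)\notin S$. A plant is \emph{$S$-stabilizable} if some controller with pattern $S$ stabilizes it.

Put $S_i=\{j\mid(i,j)\in S\}$. The pattern is \emph{rectangular} if it has the form $I\times J$. It is \emph{nested} if $S_1,\dots,S_m$ are totally ordered by inclusion.
\end{definition}

A decentralized, that is, block diagonal, pattern with at least two nonempty blocks is not nested.

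\begin{definition}
Form a directed graph whose vertices are the inputs and the outputs. Draw an arc from input $i$ to output $j$ if $P_{ji}\ne0$, and from output $j$ to input $i$ if $(i,j)\in S$. The pattern $S$ is \emph{loop-complete for} $P$ if $(i,j)\in S$ whenever input $i$ and output $j$ lie in the same strongly connected component.
\end{definition}

A pattern is \emph{quadratically invariant} for $P$ if $(i,j)\in S$, $P_{ji'}\ne0$ and $(i',j')\in S$ imply $(i,j')\in S$ (see \cite{RL}). In that case every path from an output to an input can be shortened to one arc, so $S$ is loop-complete. In particular, a rectangular pattern is loop-complete for every plant.

\section{Previous Results}\label{S:prev}
\subsection{Feedback Stabilizability in terms of the Minor Ideal}
For a matrix $X$ over $\F$, let $\mft(X)$ be the $\A$-submodule of $\F$ generated by the minors of $X$ of all sizes. Suppose that $P=N_0D_0^{-1}$ with $N_0,D_0$ over $\A$. The full-size minors of $[N_0^t\ D_0^t]^t$ generate $\det(D_0)\mft(P)$. Thus $\mft(P)$ is the full-size minor ideal of \cite{Mori}, normalized so as not to depend on the fraction.

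\begin{theorem}[{\cite[Theorem 5.2]{Mori}}]\label{T:mori}
A causal plant $P$ is stabilizable if and only if $\mft(P)$ is projective.
\end{theorem}

Theorem 6.1 of \cite{Mori} restates this by means of quotient ideals. We will recover both results as special cases.

\subsection{Fixed Modes and BCS Rings}
Fixed modes of rational plants were described by rank conditions in \cite{AC}, and by a greatest common divisor of minors in \cite{VV}. The ideal of the next section is a version of the latter description that makes sense over any ring. The multilinear dependence of the closed-loop determinant on the local controllers is also familiar from pole placement; see \cite{RRW}.

The following class of rings was studied, under several names, by Hautus and Sontag \cite{HS}, Brewer, Katz and Ullery \cite{BKU}, and Vasconcelos and Weibel \cite{VW}. There it serves as a sufficient condition for pole assignment by state feedback.

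\begin{definition}
The ring $\A$ is a \emph{BCS ring} if, for every matrix $M\in\A^{r\times s}$ of unit content, the column module of $M$ contains a line of $\A^r$.
\end{definition}

\section{Structured Minor Ideal}\label{S:ideal}
\begin{definition}
Let $I\subset[m]$ and $J\subset[n]$. The minor $\det P[J,I]$ is \emph{matched} by $S$ if there is a bijection $\mu:I\to J$ with $(i,\mu(i))\in S$ for all $i\in I$. The \emph{structured minor ideal} $\mft_S(P)$ is the submodule of $\F$ generated by the matched minors, including $1$.
\end{definition}

Expansion into principal minors and the Binet--Cauchy formula give
\begin{equation}\label{E:BC}
\delta(P,C)=\sum_{|I|=|J|}\det P[J,I]\,\det C[I,J].
\end{equation}
Let $C$ have independent indeterminates at the positions of $S$ and zeros elsewhere. Each monomial in \eqref{E:BC} determines $I$ and $J$. Hence $\mft_S(P)$ is generated by the coefficients of the polynomial $\delta(P,C)$.

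Our criterion is the following condition:
\begin{equation}\label{E:M}
\mft(P)\text{ is projective and }\mft_S(P)=\mft(P).
\end{equation}
For a rational plant and a decentralized pattern, it says that there is no unstable fixed mode. It can also be written with quotient ideals.

\begin{lemma}\label{L:quot}
Let $p_1,\dots,p_r$ be the matched minors of $P$, and put $(p_l:\mft(P))=\{a\in\A\mid a\,\mft(P)\subset p_l\A\}$. Then \eqref{E:M} holds if and only if $\sum_l(p_l:\mft(P))=\A$.
\end{lemma}
\begin{proof}
If \eqref{E:M} holds, then $1=\sum\rho_lp_l$ with $\rho_l\in\mft(P)^{-1}$, and $\rho_lp_l\in(p_l:\mft(P))$. Conversely, let $1=\sum a_l$ with $a_l\in(p_l:\mft(P))$. Then $\mft(P)=\sum a_l\mft(P)\subset\mft_S(P)$. After $a_l$ is inverted, $\mft(P)$ is generated by $p_l$ and contains $1$, so it is free. Hence $\mft(P)$ is projective.
\end{proof}

The next lemma is our test for closed-loop stability. It rests on Proposition 5.13 of \cite{Mori}, which we need as an equality rather than an isomorphism. We use the fact that
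\begin{equation}\label{E:shift}
\mft(X+B)=\mft(X)\quad\text{if $B$ has its entries in $\A$.}
\end{equation}
Indeed, Laplace expansion gives one inclusion, and replacing $B$ by $-B$ gives the other.

\begin{lemma}\label{L:loop}
Put $\delta=\delta(P,C)$. Then $C$ stabilizes $P$ if and only if $\mft(P)\mft(C)\subset\delta\A$. In that case equality holds.
\end{lemma}
\begin{proof}
By \eqref{E:BC}, we always have $\delta\in\mft(P)\mft(C)$. Either condition makes $\delta$ a unit of $\F$, since $1\in\mft(P)\mft(C)$. Put $Q=Q(P,C)$. By \eqref{E:shift}, $\mft(Q)=\mft(Q-E)=\mft(P)\mft(C)$. By Jacobi's identity, the minors of $Q^{-1}$ are $\pm\delta^{-1}$ times the complementary minors of $Q$. Therefore
\[
\mft(H(P,C))=\delta^{-1}\mft(P)\mft(C).
\]
A matrix $H$ has its entries in $\A$ if and only if $\mft(H)\subset\A$.
\end{proof}

\section{Feedback Stabilizability in terms of Structured Minor Ideal}\label{S:main}
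Theorem~\ref{T:mori} and the fixed mode theorem suggest that \eqref{E:M} might characterize $S$-stabilizability over every ring. It does not.

For $\Kset=\Rset$ or $\Cset$, let $\D_k(\Kset)$ be the ring of fractions $a/b$ with $a,b\in\Kset[z_1,\dots,z_k]$, where $b$ has no zero in the closed unit polydisc of $\Cset^k$. This is the ring of structurally stable $k$-D systems. Here $\Z$ consists of the functions vanishing at the origin.

\begin{example}\label{Ex:mob}
Over $\D_2(\Rset)$ consider the diagonal pattern and the plant
\[
P=\frac1{1+2z_1}\mat{2z_2&1\\4z_1^2+4z_2^2-1&2z_2},\qquad \det P=\frac{1-2z_1}{1+2z_1}.
\]
Since $1+\det P=2/(1+2z_1)$, both $\mft_S(P)$ and $\mft(P)$ are generated by $1/(1+2z_1)$. So \eqref{E:M} holds. We will see in Subsection~\ref{SS:sharp} that no diagonal controller, and even no upper triangular one, stabilizes $P$.
\end{example}

Our first main result gives two situations in which the criterion is valid.

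\begin{theorem}\label{T:main}
Let $P$ be a causal plant and $S$ a pattern. Suppose that
\begin{itemize}
\item[\textup{(a)}] $\A$ is a BCS ring, or
\item[\textup{(b)}] $S$ is loop-complete for $P$.
\end{itemize}
Then the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $P$ is $S$-stabilizable.
\item[\textup{(ii)}] $P$ is stabilized by a causal controller with pattern $S$.
\item[\textup{(iii)}] $\mft(P)$ is projective and $\mft_S(P)=\mft(P)$.
\item[\textup{(iv)}] The ideals $(p:\mft(P))$, where $p$ runs over the matched minors, generate $\A$.
\end{itemize}
The implications \textup{(i)}$\Rightarrow$\textup{(iii)}$\Leftrightarrow$\textup{(iv)} hold without \textup{(a)} or \textup{(b)}.
\end{theorem}

For $S=[m]\times[n]$, hypothesis (b) and the equality $\mft_S(P)=\mft(P)$ are automatic, and we obtain Theorem~\ref{T:mori}.

Say that the criterion is \emph{exact for} $(\A,S)$ if every causal plant satisfying \eqref{E:M} is $S$-stabilizable. The second main result is a converse to the first.

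\begin{theorem}\label{T:sharp}
\begin{itemize}
\item[\textup{(i)}] If $S$ is not nested, the criterion is exact for $(\A,S)$ if and only if $\A$ is a BCS ring.
\item[\textup{(ii)}] If $\A$ is a Pr\"ufer domain, the same equivalence holds for every non-rectangular $S$.
\item[\textup{(iii)}] A pattern $S$ is rectangular if and only if the criterion is exact for $(\A,S)$ for every $\A$.
\end{itemize}
\end{theorem}

The proof of Theorem~\ref{T:main} uses two intermediate results. One selects lines on which a multilinear form keeps its ideal of values. The other provides causal denominators. We prove Theorem~\ref{T:sharp} afterwards, by realizing matrices as plants.

\subsection{Multilinear Forms over BCS Rings}
\begin{lemma}\label{L:split}
Let $L$ be projective of rank one and let $\iota:L\to\A^r$ be linear. If the values of some linear forms on $\iota(L)$ generate $\A$, the forms being defined on $\A^r$, then $\iota(L)$ is a line.
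\end{lemma}
\begin{proof}
Write $\sum_l\lambda_l(\iota v_l)=1$ with $v_l\in L$. By \eqref{E:rankone}, the map $w\mapsto\sum_l\lambda_l(w)v_l$ is a left inverse of $\iota$.
\end{proof}

The reduction to size two below is analogous to Kaplansky's reduction for elementary divisor rings \cite{Kap}.

\begin{proposition}\label{P:multi}
The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\A$ is a BCS ring.
\item[\textup{(ii)}] The column module of every $2\times2$ matrix of trace one contains a line.
\item[\textup{(iii)}] Let $V_1,\dots,V_s$ be free of finite positive rank, and let $\Psi$ be a set of multilinear forms $\prod V_i\to\A$ whose values generate $\A$. Then there are lines $L_i\subset V_i$ such that the values of $\Psi$ on $\prod L_i$ generate $\A$.
\end{itemize}
\end{proposition}
\begin{proof}
Clearly (i) implies (ii). For (iii)$\Rightarrow$(i), take $s=1$ and let $\Psi$ consist of the rows of $M$. If $L$ is the resulting line, then $ML$ is a line by Lemma~\ref{L:split}.

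(ii)$\Rightarrow$(iii). Let $(\mathrm B_r)$ denote statement (iii) for $s=1$ and $V_1=\A^r$. Consider multilinear forms on a product of arbitrary modules, with values generating $\A$. If one factor is $\A^r$ and $(\mathrm B_r)$ holds, then this factor can be replaced by a line. To see this, apply $(\mathrm B_r)$ to the set of all linear forms obtained by fixing the other arguments. It therefore suffices to prove $(\mathrm B_r)$ for every $r$.

Let $r=2$. There are $\lambda_1,\lambda_2$ in the span of $\Psi$ with $\lambda_1(e_1)+\lambda_2(e_2)=1$. The matrix $M$ with rows $\lambda_1,\lambda_2$ has trace one, so its column module contains a line $L$. Since $L$ is projective, there is $\iota:L\to\A^2$ with $M\iota(v)=v$ for $v\in L$. The values of $\lambda_1,\lambda_2$ on $\iota(L)$ are the coordinates of the elements of $L$, and they generate $\A$. Lemma~\ref{L:split} gives $(\mathrm B_2)$.

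For general $r$, choose a surjection $\pi:(\A^2)^{\otimes q}\to\A^r$. The values of the multilinear forms $\psi(\pi(v_1\otimes\dots\otimes v_q))$, $\psi\in\Psi$, generate $\A$. By $(\mathrm B_2)$ and the first paragraph, this remains true when each $v_l$ is restricted to a suitable line $L_l\subset\A^2$. By Lemma~\ref{L:split}, $\pi(L_1\otimes\dots\otimes L_q)$ is a line. This proves $(\mathrm B_r)$.
\end{proof}

\subsection{Causal Denominators}
\begin{lemma}\label{L:causal}
Let $G$ be projective of rank one, let $\ell:\A^r\to G$ be linear, and let $L$ be a line with $\ell(L)=G$. Then some line $L'$ with $\ell(L')=G$ contains a vector whose first coordinate is outside $\Z$.
\end{lemma}
\begin{proof}
A surjection between projective modules of rank one is an isomorphism, so $\A^r=L\oplus\ker\ell$. We may suppose that every element of $L$ has its first coordinate in $\Z$. Then the component $w$ of $e_1$ in $\ker\ell$ has its first coordinate outside $\Z$. Choose a coordinate function $\lambda$ and $v_0\in L$ with $\lambda(v_0)\notin\Z$. The module $L'=\{v+\lambda(v)w\mid v\in L\}$ is another complement of $\ker\ell$. Its element $v_0+\lambda(v_0)w$ has the required property, because $\Z$ is prime.
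\end{proof}

The next lemma is the known unconstrained case \cite{MA,Mori}. We include a short direct proof.

\begin{lemma}\label{L:full}
If $P$ is causal and $\mft(P)$ is projective, then $P$ has a causal stabilizing controller.
\end{lemma}
\begin{proof}
Put $T=[P^t\ E_m]^t$. For an $m$-element set $I\subset[m+n]$, let $\Delta_I$ be the matrix selecting the rows in $I$. The determinants $\det(\Delta_IT)$ generate $\mft(P)$. So $\sum\rho_I\det(\Delta_IT)=1$ for some $\rho_I\in\mft(P)^{-1}$. Put
\[
\mat{Y&X}=\sum_I\rho_I\adj(\Delta_IT)\Delta_I .
\]
Then $YP+X=E_m$. By Cramer's rule the entries of $T\adj(\Delta_IT)$ lie in $\mft(P)$. Hence $Y$, $X$, $PY$ and $PX$ have their entries in $\A$.

Choose $d\in\A\setminus\Z$ with $dP$ over $\A$. The properties just listed persist if $(Y,X)$ is replaced by $(Y+d^2R,\,X-d^2RP)$ with $R\in\A^{m\times n}$. The polynomial $\det(X-d^2RP)$ in the entries of $R$ has coefficients in $\A$. It takes the value $1$ at the causal matrix $R=-d^{-2}Y$, so one of its coefficients is outside $\Z$. It has degree at most one in each variable, so its coefficients are integer combinations of its values at $0$--$1$ matrices. One such value is therefore outside $\Z$.

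We may thus assume $\det X\notin\Z$. Then $C=X^{-1}Y$ is causal, $E_m+CP=X^{-1}$, and
\[
H(P,C)=\mat{E_n-PY&-PX\\Y&X}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}
The implication (ii)$\Rightarrow$(i) is trivial, and (iii)$\Leftrightarrow$(iv) is Lemma~\ref{L:quot}.

\medskip\noindent
(i)$\Rightarrow$(iii). Let $C$ have pattern $S$ and stabilize $P$, and put $\delta=\delta(P,C)$. By Lemma~\ref{L:loop}, $\mft(P)\mft(C)=\delta\A$, so both factors are invertible. In \eqref{E:BC} only matched minors of $P$ can have a nonzero coefficient $\det C[I,J]$. Hence
\[
\delta\A\subset\mft_S(P)\mft(C)\subset\mft(P)\mft(C)=\delta\A.
\]
Multiplication by $\mft(C)^{-1}$ gives $\mft_S(P)=\mft(P)$.

\medskip\noindent
(iii)$\Rightarrow$(ii) under (a). Let $V_i$ be the free module of pairs $(x_i,y_i)$, where $x_i\in\A$ and $y_i\in\A^{1\times n}$ is supported in $S_i$. Let $Y$ be the matrix with rows $y_i$, and define
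\[
\Phi:V_1\times\dots\times V_m\to\F,\qquad
\Phi=\det\bigl(\operatorname{diag}(x_1,\dots,x_m)+YP\bigr).
\]
This map is multilinear. On a tuple of standard basis vectors, row $i$ of the matrix is either the $i$th unit row or a row of $P$ with index in $S_i$. The determinant is then zero or a matched minor up to sign, and every matched minor occurs. So the values of $\Phi$ generate $\mft_S(P)=\mft(P)$.

Apply Proposition~\ref{P:multi} to the forms $\rho\Phi$ with $\rho\in\mft(P)^{-1}$. We obtain lines $L_i\subset V_i$ such that
\begin{equation}\label{E:gen}
\text{the values of $\Phi$ on $L_1\times\dots\times L_m$ generate $\mft(P)$.}
\end{equation}
Fix $i$. The map $\Phi$ induces a linear map $\ell$ from $V_i$ to the rank one projective module $G=\Hom(\bigotimes_{l\ne i}L_l,\mft(P))$. By localization, \eqref{E:gen} is equivalent to $\ell(L_i)=G$. Apply Lemma~\ref{L:causal} for $i=1,\dots,m$ in turn. This preserves \eqref{E:gen}, and afterwards each $L_i$ contains a pair $(x_i^0,y_i^0)$ with $x_i^0\notin\Z$.

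Let $C$ have the rows $c_i=y_i^0/x_i^0$. It is causal and has pattern $S$. By \eqref{E:rankone}, every $(x_i,y_i)\in L_i$ satisfies $y_i=x_ic_i$. Thus $\Phi=x_1\cdots x_m\,\delta(P,C)$ on $\prod L_i$. Let $\mfa_i\subset\A$ be the ideal of first coordinates of $L_i$, and put $\mfa=\mfa_1\cdots\mfa_m$. Then \eqref{E:gen} reads
\[
\mft(P)=\delta(P,C)\,\mfa.
\]
The rows in $\mfa_ic_i$ have their entries in $\A$, and a minor of $C$ uses each row at most once. Hence $\mfa\,\mft(C)\subset\A$. So $\mft(P)\mft(C)\subset\delta(P,C)\A$, and $C$ stabilizes $P$ by Lemma~\ref{L:loop}.

\medskip\noindent
(iii)$\Rightarrow$(ii) under (b). Let $I_a$ and $J_a$ be the inputs and outputs of the $a$th strongly connected component with more than one vertex. Put $P_a=P[J_a,I_a]$. If $C$ has pattern $S$, a topological ordering of all the components makes $Q(P,C)$ block triangular. Therefore
\begin{equation}\label{E:prod}
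\delta(P,C)=\prod_a\delta(P_a,C[I_a,J_a]).
\end{equation}
Take indeterminates for the entries of $C$ at the positions of $S$. The factors involve disjoint sets of variables, and $I_a\times J_a\subset S$ by (b). Comparing coefficients gives $\mft_S(P)=\prod_a\mft(P_a)$.

By (iii) this product equals $\mft(P)$ and is invertible. So each factor is invertible, and Lemma~\ref{L:full} gives a causal controller $C_a$ stabilizing $P_a$. Let $C$ have the blocks $C[I_a,J_a]=C_a$ and zeros elsewhere. By Lemma~\ref{L:loop} and \eqref{E:prod},
\[
\mft(P)\mft(C)=\prod_a\mft(P_a)\mft(C_a)=\delta(P,C)\A .
\]
Thus $C$ stabilizes $P$. \qed

\subsection{Plants Associated with Matrices}
Let $m,n\ge2$, and let $M\in\A^{n\times m}$ have unit content. After a permutation of rows and columns, its upper left entry $d$ is outside $\Z$. Write
\[
M=\mat{d&b\\c&M'},\qquad P_M=\frac1d\mat{b&1\\cb-dM'&c}\in\F^{n\times m}.
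\]
The plant $P_M$ is causal. Let $S^{m,n}$ be the two-channel decentralized pattern of the controllers
\[
C=\mat{x&0\\0&y},\qquad x\in\F^{(m-1)\times1},\quad y\in\F^{1\times(n-1)}.
\]

\begin{lemma}\label{L:plant}
Let $S=S^{m,n}$.
\begin{itemize}
\item[\textup{(i)}] $\mft_S(P_M)=\mft(P_M)=d^{-1}\A$. In particular, $P_M$ satisfies \eqref{E:M}.
\item[\textup{(ii)}] If $P_M$ is $S$-stabilizable, there is $N\in\A^{m\times n}$ with vanishing $2\times2$ minors and $\tr(MN)=1$.
\item[\textup{(iii)}] If $uMv=1$ for a row $u$ and a column $v$ over $\A$, then $P_M$ is $S$-stabilizable.
\end{itemize}
\end{lemma}
\begin{proof}
Write $C=\operatorname{diag}(x,1)\operatorname{diag}(1,y)$. The identity $\det(E+UV)=\det(E+VU)$ gives
\begin{equation}\label{E:bil}
\delta(P_M,C)=d^{-2}\det\mat{d+bx&1\\y(cb-dM')x&d+yc}
=d^{-1}\mat{1&y}M\mat{1\\x}.
\end{equation}
The coefficients of this polynomial generate $d^{-1}\A$, so $\mft_S(P_M)=d^{-1}\A$. The plant differs by a matrix over $\A$ from $d^{-1}[1\ c^t]^t[b\ 1]$, whose minors of size at least two vanish. So $\mft(P_M)=d^{-1}\A$ by \eqref{E:shift}. This proves (i).

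The module $\mft(C)$ is generated by the entries of $[1\ x^t]^t[1\ y]$. By Lemma~\ref{L:loop}, $C$ stabilizes $P_M$ if and only if $\delta=\delta(P_M,C)$ is a unit of $\F$ and
\begin{equation}\label{E:N}
N=(d\delta)^{-1}\mat{1\\x}\mat{1&y}
\end{equation}
has its entries in $\A$. By \eqref{E:bil}, $\tr(MN)=1$. This proves (ii).

Now let $uMv=1$. If $v_1\in\Z$, replace $v$ by $v+e_1-(uMe_1)v$. This preserves the equation and makes $v_1\notin\Z$. In the same way arrange $u_1\notin\Z$. Define $x,y$ by $[1\ x^t]^t=v/v_1$ and $[1\ y]=u/u_1$. Then $d\delta=(u_1v_1)^{-1}$ and $N=vu$, which proves (iii).
\end{proof}

Equations of the following kind for $2\times2$ matrices of unit content are studied, for other purposes, in \cite{CPV}.

\begin{proposition}\label{P:nec}
Suppose that $S$ is not rectangular and that the criterion is exact for $(\A,S)$. Let $M\in\A^{2\times2}$ have unit content and upper left entry outside $\Z$. Then there is a nonzero $N\in\A^{2\times2}$ with
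\begin{equation}\label{E:weak}
\det N=0,\qquad \tr(MN)\equiv1\pmod{\det M}.
\end{equation}
If $S$ is not nested, one can achieve $\tr(MN)=1$.
\end{proposition}
\begin{proof}
After renumbering, $(1,1),(2,2)\in S$ and $(2,1)\notin S$. If $S$ is not nested, we can also arrange $(1,2)\notin S$. Let $P$ have $P_M$ as its upper left block and zeros elsewhere. By Lemma~\ref{L:plant}(i), $P$ satisfies \eqref{E:M}. So it is stabilized by some $C$ with pattern $S$. Let
\[
C'=\mat{x&w\\0&y}
\]
be the upper left block of $C$. By \eqref{E:BC}, $\delta(P_M,C')=\delta(P,C)=:\delta$. Also $\mft(P_M)\mft(C')\subset\mft(P)\mft(C)=\delta\A$. Thus $C'$ stabilizes $P_M$, and $\mft(C')=d\delta\A$.

It follows that $w/(d\delta)$ and the entries of the matrix $N$ in \eqref{E:N} lie in $\A$. Expansion of the determinant gives
\[
d\delta=\mat{1&y}M\mat{1\\x}-w\det M .
\]
Hence $\tr(MN)=1+(w/(d\delta))\det M$. If $(1,2)\notin S$, then $w=0$.
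\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}}\label{SS:sharp}
Theorem~\ref{T:main} shows that the criterion is exact over BCS rings and for rectangular patterns. We prove the converses.

\medskip\noindent
(i) and (ii). Suppose that the criterion is exact. We verify Proposition~\ref{P:multi}(ii). Let $M\in\A^{2\times2}$ have trace one. One diagonal entry is outside $\Z$, and after conjugation by a permutation it is the first. Take $N$ from Proposition~\ref{P:nec}.

In case (i), $MN$ has trace one and determinant zero. By the Cayley--Hamilton theorem it is an idempotent of rank one. Its image is a line in the column module of $M$.

In case (ii), put $L=\A^2\cap N\F^2$. The module $\A^2/L$ is finitely generated and torsion-free of rank one, hence projective over the Pr\"ufer domain $\A$. So $L$ is a line, and it contains the columns of $N$. Modulo a maximal ideal containing $\det M$, the image of $ML$ is nonzero by \eqref{E:weak}. Modulo any other maximal ideal it is nonzero because $M$ is invertible there. By Lemma~\ref{L:split}, $ML$ is a line.

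\medskip\noindent
(iii). Let $S$ be non-rectangular. Take $\A=\D_k(\Rset)$ with $k\ge2$, and
\begin{equation}\label{E:mob}
M=\mat{1+2z_1&2z_2\\2z_2&1-2z_1}.
\end{equation}
If the criterion were exact, \eqref{E:weak} would have a solution $N$. Since $\A$ is a unique factorization domain, $N=vu$, and $uMv\equiv1$ modulo $\det M$. On the real circle $z=\frac12(\cos\theta,\sin\theta,0,\dots,0)$ we have $\det M=0$ and $M=2\xi\xi^t$, where $\xi=[\cos\frac\theta2\ \ \sin\frac\theta2]^t$. So the real continuous function $\xi^tv$ has no zero on $[0,2\pi]$. But its values at the two endpoints are opposite, which is a contradiction. \qed

\medskip
The plant of Example~\ref{Ex:mob} is $P_M$ for the matrix \eqref{E:mob}. An upper triangular stabilizing controller would yield a solution of \eqref{E:weak}, as in the proof of Proposition~\ref{P:nec}. So there is none.

This M\"obius band obstruction is not new in ring theory. Up to scaling, H\"agg and M\"ortberg \cite{HM} use the same matrix to obstruct Smith forms, and a related topological argument was applied to pole assignment in \cite{BSSV}.

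\subsection{Examples of Rings}
\begin{corollary}\label{C:rings}
\begin{itemize}
\item[\textup{(i)}] Let $\A$ be a domain in which every nonzero element lies in only finitely many maximal ideals, for example a one-dimensional Noetherian domain. Then the criterion is exact for every pattern.
\item[\textup{(ii)}] Let $\A$ be a B\'ezout domain and let $S$ be non-rectangular. Then the criterion is exact if and only if $\A$ is an elementary divisor domain.
\end{itemize}
\end{corollary}
\begin{proof}
(i). We check Proposition~\ref{P:multi}(ii). Let $M$ have trace one. If $\det M=0$, its image is a line. Otherwise, consider the finitely many maximal ideals containing $\det M$. Modulo each of them, $M[1\ t]^t$ is nonzero for $t=0$ or for $t=1$. The Chinese remainder theorem gives one $t\in\A$ that works for all of them. Then $M[1\ t]^t$ has unit content and generates a line.

(ii). Lines over a B\'ezout domain are free. So the BCS property says that $uMv=1$ is solvable for every $M$ of unit content. This holds if Smith forms exist. Conversely, for triangular $2\times2$ matrices it is Kaplansky's criterion for an elementary divisor domain \cite[Theorem 5.2]{Kap}. Now apply Theorem~\ref{T:sharp}(ii).
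\end{proof}

Part (i) covers $\mathbb Z[\sqrt{-5}]$ and $\Rset[z^2,z^3]$, the two motivating rings of \cite{Mori}. Over both of them, stabilizable plants can lack coprime factorizations.

\section{Stabilizability of Multidimensional Systems}\label{S:nD}
For the rings $\D_k(\Kset)$ we can decide exactness for every pattern. Rectangular patterns are covered by Theorem~\ref{T:main}.

\begin{theorem}\label{T:nD}
Let $k\ge1$ and let $S$ be non-rectangular. The criterion is exact for $(\D_k(\Rset),S)$ if and only if $k=1$. It is exact for $(\D_k(\Cset),S)$ if and only if $k\le2$.
\end{theorem}

One may ask whether some other computable condition takes over where \eqref{E:M} fails. In general there is none.

\begin{theorem}\label{T:undec}
Let $k\ge9$, and let $\A$ be $\D_k(\Rset)$ or $\Rset[z_1,\dots,z_k]$, with $\Z$ the ideal of the origin. Let $S$ be the two-channel pattern $S^{4,41}$. No algorithm decides, given a causal plant $P\in\Qset(z_1,\dots,z_9)^{41\times4}$ satisfying \eqref{E:M}, whether $P$ is $S$-stabilizable over $\A$.
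\end{theorem}

\begin{note}
Condition \eqref{E:M} is decidable over these rings for plants with rational coefficients. After denominators are cleared, the quotient ideals of Lemma~\ref{L:quot} can be computed in $\Qset[z]$, over which $\A$ is flat. It remains to test whether their sum has a zero in the closed polydisc, or in $\Cset^k$, and this is a first-order question over the reals. Thus Theorem~\ref{T:main} makes stabilizability decidable for loop-complete patterns, in contrast with Theorem~\ref{T:undec}.
\end{note}

\subsection{Proof of Theorem \ref{T:nD}}
For $k=1$ use Corollary~\ref{C:rings}(i). The real case with $k\ge2$ was treated in Subsection~\ref{SS:sharp}.

In the complex case with $k\ge3$, take
\[
M=\mat{1+2z_1&2z_2-2\mathrm iz_3\\2z_2+2\mathrm iz_3&1-2z_1}.
\]
On the real sphere $z_1^2+z_2^2+z_3^2=\frac14$, with the other variables zero, $M/2$ is the projection onto the Hopf line bundle. A solution $N=vu$ of \eqref{E:weak} would make $Mv$ a nowhere vanishing continuous section of this nontrivial bundle. So the criterion is not exact, by Proposition~\ref{P:nec}.

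It remains to show that $\D_2(\Cset)$ is a BCS ring. Let $M$ be a $2\times2$ matrix of trace one over this ring. We may assume that $\det M$ is not identically zero. Choose an open bidisc $\Omega$ that contains the closed unit bidisc and on which $M$ is holomorphic. The zero set $V$ of $\det M$ in $\Omega$ is empty or a reduced Stein space of dimension one. On $V$ the matrix $M$ is an idempotent of rank one, so its image is a holomorphic line bundle.

A Stein space of dimension one has the homotopy type of a CW complex of dimension at most one \cite{Hamm}. Hence $H^1(V,\mathcal O^*)\cong H^2(V,\mathbb Z)=0$, and the bundle has a nowhere vanishing holomorphic section $w$. By Cartan's Theorem B, $w$ extends to a holomorphic map $\Omega\to\Cset^2$. The functions $w_1,w_2,\det M$ have no common zero in the closed bidisc. They therefore generate the unit ideal of the bidisc algebra.

The bidisc algebra has Bass stable rank two \cite{CS}. So there is a column $r$ over it for which $v=w+r\det M$ has no zero in the closed bidisc. Then $Mv$ has no zero there either: on $V$ it equals $w$, and off $V$ the matrix $M$ is invertible. Thus $uMv=1$ for a row $u$ over the bidisc algebra.

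Approximate $u$ and $v$ uniformly by polynomials $u'$ and $v'$. Then $u'Mv'$ has no zero in the closed bidisc, so it is a unit of $\D_2(\Cset)$. Hence $Mv'$ generates a line, and Proposition~\ref{P:multi} applies. \qed

\subsection{Polynomial Extensions of Simplicial Maps}
Let $\Theta\subset\Rset^3$ be the boundary complex of a tetrahedron that has rational vertices and contains the origin in its interior. The complex affine span of each simplex of $\Theta$ misses the origin. We use a theorem of \v Cadek, Kr\v c\'al, Matou\v sek, Vok\v r\'\i nek and Wagner.

\begin{theorem}[{\cite[Theorem 1.1(a)]{CKMVW}}]\label{T:ext}
No algorithm decides, given finite simplicial complexes $K_0\subset K$ with $\dim K=4$ and a simplicial map $f:K_0\to\Theta$, whether $f$ extends to a continuous map $|K|\to\Theta$.
\end{theorem}

The theorem is stated in \cite{CKMVW} for a fixed triangulated $2$-sphere. To pass to $\Theta$, send the vertices of one triangle to three distinct vertices of $\Theta$, and all other vertices to the fourth. This map has degree $\pm1$, so composing with it does not affect extendability.

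The next lemma turns a continuous extension into a polynomial one without complex zeros. It uses the simplicial ring of algebraic simplices, a standard tool in Karoubi--Villamayor $K$-theory. Let $[q]$ be the vertex set of $K$. For a simplex $\sigma\in K$ put
\[
B_\sigma=\Bigl\{t\in\Cset^q\Bigm|\sum t_i=1,\ t_i=0\text{ for }i\notin\sigma\Bigr\}.
\]
Let $F(t)=\sum t_if(i)$, where $i$ runs over the vertices of $K_0$. Then $F$ has no zero on $B_\sigma$ for $\sigma\in K_0$.

\begin{lemma}\label{L:kan}
If $f$ extends continuously to $|K|$, there is $W\in\Qset[t_1,\dots,t_q]^3$ that has no zero on $B_\sigma$ for $\sigma\in K$ and equals $F$ on $B_\sigma$ for $\sigma\in K_0$.
\end{lemma}
\begin{proof}
The rings $R_r=\Qset[s_0,\dots,s_r]/(\sum s_i-1)$ form a simplicial ring, whose face maps are the restrictions to $s_i=0$. Let $\mathcal U_r\subset R_r^3$ be the set of columns of unit content. By the Quillen--Suslin theorem \cite{Lam}, $GL_3(R_r)$ acts transitively on $\mathcal U_r$. So the simplicial set $\mathcal U$ is the quotient of a simplicial group by a simplicial subgroup. Such a quotient is a Kan complex \cite[\S\S7, 17, 18]{May}.

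Order the vertices of $\Theta$ and of $K$ so that $f$ is weakly increasing, and regard the complexes as simplicial sets. Sending a simplex $(a_0,\dots,a_r)$ of $\Theta$ to $\sum s_ia_i$ defines a simplicial map $\gamma:\Theta\to\mathcal U$. By hypothesis, $|\gamma f|$ extends to $|K|$. By adjunction this gives a map $K\to\operatorname{Sing}|\mathcal U|$ extending $\gamma f$. The inclusion $\mathcal U\to\operatorname{Sing}|\mathcal U|$ is a weak equivalence and $\mathcal U$ is Kan, so the inclusion has a retraction. Thus $\gamma f$ extends to a simplicial map $K\to\mathcal U$.

This extension is a family of polynomial maps $W_\sigma:B_\sigma\to\Cset^3\setminus\{0\}$ with rational coefficients. The family is compatible with restriction to faces, and $W_\sigma=F$ for $\sigma\in K_0$.

We assemble $W$ by treating the simplices in order of increasing dimension. Suppose that $W$ has the correct restrictions for all simplices preceding $\sigma$. Then $W_\sigma-W|_{B_\sigma}$ vanishes on each hyperplane $t_i=0$, $i\in\sigma$, of $B_\sigma$. So it is the restriction of $W'\prod_{i\in\sigma}t_i$ for some $W'\in\Qset[t]^3$. Add this polynomial to $W$. The earlier restrictions do not change, since no earlier simplex contains $\sigma$.
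\end{proof}

\subsection{Proof of Theorem \ref{T:undec}}
Let $(K,K_0,f)$ be as in Theorem~\ref{T:ext}. We may assume that $K_0$ is nonempty and connected. Indeed, add to both complexes a new vertex, joined to one vertex of each component of $K_0$, and send it to any vertex of $\Theta$. This does not affect extendability. We will compute a polynomial matrix $M$ such that $uMv=1$ is solvable over $\A$ exactly when $f$ extends.

\paragraph{Embedding}
Place vertex $i$ at $(\tau_i,\tau_i^2,\dots,\tau_i^9)$, where $\tau_i=i/(q+1)$. Any ten or fewer of these points are affinely independent. This embeds $|K|$ in the real unit cube. Let $A_\sigma\subset\Cset^9$ be the complex affine span of $\sigma$. Two simplices have at most ten vertices together, so $A_\sigma\cap A_{\sigma'}=A_{\sigma\cap\sigma'}$, where $A_\emptyset=\emptyset$. Put
\[
X=\bigcup_{\sigma\in K}A_\sigma,\qquad X_0=\bigcup_{\sigma\in K_0}A_\sigma,\qquad X^{(i)}=\bigcup_{\sigma\in K,\ i\notin\sigma}A_\sigma .
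\]
The intersection formula gives $\bigcap_iX^{(i)}=\emptyset$. By the Nullstellensatz there are $\phi_i\in\Qset[z_1,\dots,z_9]$ vanishing on $X^{(i)}$ with $\sum\phi_i=1$. The map $\phi=(\phi_1,\dots,\phi_q)$ sends $A_\sigma$ into $B_\sigma$.

The column $\tilde f=F\circ\phi$ has no zero on $X_0$. So there is a row $g\in\Qset[z]^{1\times3}$ with $g\tilde f=1$ on $X_0$. Both $f$ and $\tilde f$ send each simplex $\sigma$ of $|K_0|$ into the real affine span of $f(\sigma)$. They are therefore linearly homotopic as maps $|K_0|\to\Rset^3\setminus\{0\}$.

\paragraph{The matrix}
By Kronecker's theorem, every ideal of $\Qset[z_1,\dots,z_9]$ has the same radical as an ideal with ten generators. Choose $h_1,\dots,h_{10}$ with common zero set $X_0$, and $h'_1,\dots,h'_{10}$ with common zero set $X$. Define $M\in\Qset[z]^{41\times4}$ as follows. For $v=[w_1\ w_2\ w_3\ s]^t$ and $w=[w_1\ w_2\ w_3]^t$, the entries of $Mv$ are
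\[
gw,\qquad h_aw_j\quad(a\in[10],\ j\in[3]),\qquad h'_as\quad(a\in[10]).
\]
The entries of $g$ and the $h_a$ have no common complex zero, so $M$ has unit content. All these polynomials can be computed: enumerate candidates and check the required properties with Gr\"obner bases.

\paragraph{From an extension to a solution}
Suppose that $f$ extends. Take $W$ from Lemma~\ref{L:kan}, and put $w=W\circ\phi$ and $s=1$. On $X_0$ we have $gw=1$. At a point of $X\setminus X_0$ some $h_aw_j$ is nonzero. At a point outside $X$ some $h'_a$ is nonzero. So $Mv$ has no complex zero, and $uMv=1$ for a row $u$ over $\Qset[z]\subset\A$.

\paragraph{From a solution to an extension}
Suppose that $uMv=1$ over $\A$. Set the variables after $z_9$ equal to zero. The entries of $u$ and $v$ are then real continuous functions on $|K|$, and $Mv$ has no zero there. On $|K|$ all $h'_a$ vanish, so $w$ maps $|K|$ into $\Rset^3\setminus\{0\}$. On $|K_0|$ all $h_a$ vanish too, so $gw$ has no zero there.

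Since $K_0$ is connected, we may assume $gw>0$ on $|K_0|$ after changing the sign of $w$. Then $g$ is positive on the segment from $w$ to $\tilde f$. So the restriction of $w$ to $|K_0|$ is homotopic in $\Rset^3\setminus\{0\}$ to $\tilde f$, and hence to $f$. By the homotopy extension property and radial projection onto $\Theta$, the map $f$ extends to $|K|$.

\paragraph{The plant}
Permute the rows and columns of $M$ so that its upper left entry is nonzero at the origin. The plant $P_M$ is causal and satisfies \eqref{E:M}. Since $\A$ is a unique factorization domain, the matrix $N$ of Lemma~\ref{L:plant}(ii) factors as $vu$. That lemma therefore shows that $P_M$ is $S^{4,41}$-stabilizable if and only if $uMv=1$ is solvable. This happens if and only if $f$ extends, and Theorem~\ref{T:ext} completes the proof. \qed

\section{Concluding Remarks}
We have extended the minor ideal criterion for causal plants to controllers with a zero pattern. The extension holds over every ring for loop-complete patterns, and over BCS rings for all patterns (Theorem~\ref{T:main}). For each non-nested pattern, BCS rings are precisely the rings over which it is exact (Theorem~\ref{T:sharp}). For real multidimensional systems in nine or more variables, two-channel stabilizability has no computable criterion (Theorem~\ref{T:undec}).

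Two questions are not settled here. For a nested, non-rectangular pattern, we have determined exactness over BCS rings, Pr\"ufer domains and the rings $\D_k(\Kset)$, but not over every ring. We also do not know whether decentralized stabilizability over $\D_k(\Rset)$ is decidable for $2\le k\le8$.

\begin{thebibliography}{99}\small
\bibitem{AR} A. Alavian and M. C. Rotkowitz, \emph{Constructive stabilization and pole placement by arbitrary decentralized architectures}, arXiv:1704.01674.
\bibitem{Ana} V. Anantharam, \emph{On stabilization and the existence of coprime factorizations}, IEEE Trans. Automat. Control 30 (1985), 1030--1031.
\bibitem{AC} B. D. O. Anderson and D. J. Clements, \emph{Algebraic characterization of fixed modes in decentralized control}, Automatica 17 (1981), 703--712.
\bibitem{Bou} N. Bourbaki, \emph{Commutative Algebra, Chapters 1--7}, Springer, 1989.
\bibitem{BKU} J. Brewer, D. Katz and W. Ullery, \emph{Pole assignability in polynomial rings, power series rings, and Pr\"ufer domains}, J. Algebra 106 (1987), 265--286.
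\bibitem{BSSV} R. Bumby, E. D. Sontag, H. J. Sussmann and W. Vasconcelos, \emph{Remarks on the pole-shifting problem over rings}, J. Pure Appl. Algebra 20 (1981), 113--127.
\bibitem{CKMVW} M. \v Cadek, M. Kr\v c\'al, J. Matou\v sek, L. Vok\v r\'\i nek and U. Wagner, \emph{Extendability of continuous maps is undecidable}, Discrete Comput. Geom. 51 (2014), 24--66.
\bibitem{CPV} G. C\u{a}lug\u{a}reanu, H. F. Pop and A. Vasiu, \emph{Matrix invertible extensions over commutative rings}, Parts I and II, arXiv preprints, 2024.
\bibitem{CS} G. Corach and F. D. Su\'arez, \emph{Dense morphisms in commutative Banach algebras}, Trans. Amer. Math. Soc. 304 (1987), 537--547.
\bibitem{GD} A. N. G\"unde\c{s} and C. A. Desoer, \emph{Algebraic Theory of Linear Feedback Systems with Full and Decentralized Compensators}, Springer, 1990.
\bibitem{HM} C. H\"agg and A. M\"ortberg, \emph{A B\'ezout domain that is not an elementary divisor domain}, arXiv:2609.35229.
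\bibitem{Hamm} H. A. Hamm, \emph{Zum Homotopietyp Steinscher R\"aume}, J. Reine Angew. Math. 338 (1983), 121--135.
\bibitem{HS} M. L. J. Hautus and E. D. Sontag, \emph{New results on pole-shifting for parametrized families of systems}, J. Pure Appl. Algebra 40 (1986), 229--244.
\bibitem{Kap} I. Kaplansky, \emph{Elementary divisors and modules}, Trans. Amer. Math. Soc. 66 (1949), 464--491.
\bibitem{Lam} T. Y. Lam, \emph{Serre's Problem on Projective Modules}, Springer, 2006.
\bibitem{LL} L. Lessard and S. Lall, \emph{An algebraic approach to the control of decentralized systems}, arXiv:1309.5414.
\bibitem{May} J. P. May, \emph{Simplicial Objects in Algebraic Topology}, Van Nostrand, 1967.
\bibitem{Mori} K. Mori, \emph{Elementary factors and reduced minors for linear systems over commutative rings}, arXiv preprint, March 2000.
\bibitem{MA} K. Mori and K. Abe, \emph{Feedback stabilization over commutative rings: Further study of the coordinate-free approach}, arXiv:math/9902124.
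\bibitem{Ozg} A. B. \"Ozg\"uler, \emph{Decentralized control: A stable proper fractional approach}, IEEE Trans. Automat. Control 35 (1990), 1109--1117.
\bibitem{Qua} A. Quadrat, \emph{A lattice approach to analysis and synthesis problems}, Math. Control Signals Systems 18 (2006), 147--186.
\bibitem{RRW} M. S. Ravi, J. Rosenthal and X. A. Wang, \emph{On decentralized dynamic pole placement and feedback stabilization}, IEEE Trans. Automat. Control 40 (1995), 1603--1614.
\bibitem{RL} M. Rotkowitz and S. Lall, \emph{A characterization of convex problems in decentralized control}, IEEE Trans. Automat. Control 51 (2006), 274--286.
\bibitem{SM} \c{S}. Sab\u{a}u and N. C. Martins, \emph{Stabilizability and norm-optimal control design subject to sparsity constraints}, arXiv:1209.1123.
\bibitem{Sule} V. R. Sule, \emph{Feedback stabilization over commutative rings: The matrix case}, SIAM J. Control Optim. 32 (1994), 1675--1695.
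\bibitem{VW} W. V. Vasconcelos and C. A. Weibel, \emph{Bcs rings}, J. Pure Appl. Algebra 52 (1988), 173--185.
\bibitem{VV} M. Vidyasagar and N. Viswanadham, \emph{Algebraic characterization of decentralized fixed modes and pole assignment}, Proc. 21st IEEE Conf. Decision and Control, 1982.
\bibitem{WD} S. H. Wang and E. J. Davison, \emph{On the stabilization of decentralized control systems}, IEEE Trans. Automat. Control 18 (1973), 473--478.
\end{thebibliography}

\end{document}
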